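\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\numberwithin{equation}{section}

\begin{document}
\title[Overlapping Window Ranks and Trend]{Overlapping Window Ranks and Trend:\\ the Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much information about trend is carried by the ranks within all overlapping windows of size $k$ in a series of length $n$ with independent errors. The Fisher information about a slope has order $\min(nk^4,n^3)$, and this order gives the detection boundary. The window ranks are asymptotically as informative as the ranks of the whole sample if and only if $k/\sqrt n\to\infty$. When $k^2/n$ converges, we find the limit experiment. It is Gaussian, and its information operator is explicit up to one universal constant. Sums of window rank statistics have efficacy at most of order $nk^3$, so they miss almost all of the available information whenever $1\ll k\ll n^{2/3}$. The proofs rest on the homogenization of a variational problem on random order polytopes.
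\end{abstract}

\maketitle

\section{Introduction}

A localized rank test for trend compares each of the observations $X_1,\dots,X_n$ only with its near neighbors in time. The usual test statistics are sums
\begin{equation}\label{E:sum}
W=\sum_{i=1}^{n-k+1}w_i(X_i,\dots,X_{i+k-1}),
\end{equation}
where $w_i$ depends only on the ranks within the window, also called its ordinal pattern \cite{BP}. The case $k=2$ includes the difference-sign test, whose asymptotic efficiency is zero \cite{Stuart}. The case $k=n$ includes the Mann--Kendall test \cite{Mann} and the efficient rank tests \cite{HS}.

Intermediate windows have been studied through particular statistics. Romano and Tirlea \cite{RT} introduced a local Mann--Kendall statistic and calibrated it under dependence. Alhakim \cite{A1} considered the window function
\begin{equation}\label{E:K}
K(x_1,\dots,x_k)=\sum_{\Delta=1}^{k-1}\sum_{j=1}^{k-\Delta}\alpha_\Delta\sgn(x_{j+\Delta}-x_j)
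\end{equation}
and found its variance and local mean for fixed $k$. He asked what a larger window adds and how the window size should be selected. His approach isolates the incremental component of a given statistic, and is extended to Markov chains in \cite{A2}. For $K$ with power weights, this component accounts for a share of order $k^{-3}$ of the variance, which suggests that large windows add little.

We answer these questions for all procedures at once, by taking the entire sequence of window ranks as the data. The information about a slope grows like $nk^4$ until $k$ reaches $\sqrt n$, and then saturates. Thus a vanishing fraction of the pairwise comparisons, any $k\gg\sqrt n$, suffices for full efficiency. At $k\asymp\sqrt n$ we obtain the exact limit experiment for general time-varying alternatives. No statistic of the form \eqref{E:sum} has positive efficiency there: such sums need $k$ of order at least $n^{2/3}$. To our knowledge, neither the total information nor the threshold has been determined before.

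The square root has a geometric explanation. Transform the data to uniform variables $U_i$ and plot the points $(i/k,kU_i)$. They fill a rectangle of width $n/k$ and height $k$ with unit density. Given the window ranks, the points can still move vertically, but two points less than one unit apart in time cannot pass each other. They behave like an elastic sheet attached to the top and bottom of the rectangle. In a tall rectangle the left and right ends must move together, so a trend is visible. In a wide one they need not. The rectangle is a square when $k=\sqrt n$.

The proof makes this picture precise with several borrowed ideas. Conditionally on the window ranks, the sample is uniform on an order polytope \cite{Stanley}. We express conditional variances by a Helffer--Sj\"ostrand formula \cite{HeSj} and homogenize it, as Naddaf and Spencer \cite{NS} did for gradient fields with smooth, uniformly convex interactions. Here the interactions are hard constraints on a random graph. We use a two-scale argument in the spirit of \cite{ZP}, a localization operator of Giunti, Gu and Mourrat \cite{GGM}, the event-chain dynamics of \cite{BKW}, and a collision estimate familiar from the random average process \cite{FF}. Local asymptotic normality under loss of information is treated in general in \cite{LY}; we verify it directly.

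Section 2 describes the model and states the results. Section 3 develops the variational problem and its limit. Section 4 applies it to prove the theorems and to construct an efficient test. Section 5 lists open questions, and two appendices prove auxiliary lemmas.

\section{The Overlapping Rank Framework and Its Information}

\subsection{Window ranks and local alternatives}

For $2\le k\le n$, the ranks within all windows generate
\[
\G_{n,k}=\sigma\bigl(\sgn(X_j-X_i):\ |i-j|<k\bigr).
\]
Under the null law $P_n$, the $X_i$ are i.i.d.\ with a continuous distribution function $F$, and we put $U_i=F(X_i)$. Expectations refer to the null unless otherwise indicated, and $\|\cdot\|$ denotes an $L^2$ norm.

Let $L^2_0$ consist of the $h\in L^2([0,1]^2)$ with $\int h(t,u)\,du=0$ for almost every $t$. Set
\[
S_n(h)=\frac1{\sqrt n}\sum_{i=1}^n n\int_{(i-1)/n}^{i/n}h(t,U_i)\,dt,\qquad
M_n(h)=\E[S_n(h)\mid\G_{n,k}].
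\]
Then $\|S_n(h)\|\le\|h\|$ and $S_n(h)\Rightarrow N(0,\|h\|^2)$. Alternatives $P_n^h$ have \emph{score} $h$ if
\[
\log\frac{dP_n^h}{dP_n}=S_n(h)-\tfrac12\|h\|^2+o_P(1).
\]
This covers the usual contiguous trends and change points, in location or in scale.

With $c_0=1$ and $c_j(t)=\sqrt2\cos\pi jt$, expand $h=\sum_{j\ge0,\,l\ge1}h_{jl}\,c_j(t)c_l(u)$. For $0\le\lambda\le\infty$ define
\begin{equation}\label{E:I}
I_\lambda(h)=\sum_{j,l\ge1}\frac{\kappa\lambda^2j^2}{\kappa\lambda^2j^2+l^2}\,h_{jl}^2,
\qquad V_\lambda(h)=\|h\|^2-I_\lambda(h).
\end{equation}
The fraction is read as $1$ when $\lambda=\infty$. Here $\kappa\in(0,\infty)$ is the universal constant of Definition~\ref{D:clock}.

\begin{theorem}\label{T:LAN}
Suppose that $k^2/n\to\lambda\in[0,\infty]$ and $h\in L^2_0$. Then $\E M_n(h)^2\to I_\lambda(h)$ and $M_n(h)\Rightarrow N(0,I_\lambda(h))$. For alternatives with score $h$,
\[
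\log\frac{dP_n^h|_{\G_{n,k}}}{dP_n|_{\G_{n,k}}}=M_n(h)-\tfrac12I_\lambda(h)+o_P(1).
\]
\end{theorem}

By the Neyman--Pearson lemma, the best level-$\alpha$ test based on window ranks therefore has limiting power $\Phi(\sqrt{I_\lambda(h)}-z_{1-\alpha})$. The full ranks correspond to $\lambda=\infty$. Whenever they have nontrivial power, the window ranks match it if and only if $k/\sqrt n\to\infty$, and have no power beyond the level if and only if $k/\sqrt n\to0$.

\subsection{Linear trend}

Let $P_{n,\beta}$ be the law of $X_i=\varepsilon_i+\beta(i-\frac{n+1}2)$. The errors are i.i.d.\ with an absolutely continuous density $f$ of finite Fisher information. Put
\[
q=f\circ F^{-1}\in H^1_0(0,1),\qquad \varphi=-q'.
\]
Then $\|\varphi\|^2$ is the Fisher information of $f$, and $\|q\|^2=\int f^3$. The alternatives $\beta=n^{-3/2}$ have score $h_f=(t-\frac12)\varphi(u)$; see \cite{HS}. The Fisher information of the window ranks at $\beta=0$ is
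\[
J_{n,k}=n^3\,\E M_n(h_f)^2=\Bigl\|\E\Bigl[\sum_i i\,\varphi(U_i)\Bigm|\G_{n,k}\Bigr]\Bigr\|^2.
\]
The centering disappears because symmetric functions of the sample are independent of its ranks.

\begin{theorem}\label{T:trend}
\begin{enumerate}
\item[(a)] $J_{n,k}\asymp\min(nk^4,n^3)$ for all $2\le k\le n$, with constants depending only on $f$.
\item[(b)] If $k\to\infty$ and $k^2/n\to0$, then $J_{n,k}\sim\kappa\,nk^4\int f^3$.
\item[(c)] Let $\beta_n\to0$ and let $k=k_n$ be arbitrary. The total variation distance between $P_{n,\beta_n}$ and $P_{n,0}$ on $\G_{n,k}$ tends to $0$ if $\beta_n^2J_{n,k}\to0$, and to $1$ if $\beta_n^2J_{n,k}\to\infty$.
\end{enumerate}
\end{theorem}

The smallest detectable slope thus has order $n^{-1/2}k^{-2}+n^{-3/2}$. The last result compares this with what sums can do. The efficacy of a statistic $W$ is $(\partial_\beta\E_\beta W|_{\beta=0})^2/\Var W$. Its maximum over all $\G_{n,k}$-measurable statistics is $J_{n,k}$.

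\begin{theorem}\label{T:sum}
Every statistic of the form \eqref{E:sum} has efficacy at most $C\|\varphi\|^2nk^3$, where $C$ is absolute. For standard logistic errors it has efficacy at most $\frac n3\sum_{\Delta<k}\Delta^2$. For each fixed $k$, this last bound is attained as $n\to\infty$ by $w_i=K$ with $\alpha_\Delta=\Delta/(k-\Delta)$.
\end{theorem}

\section{A Variational Problem and Its Homogenization}

\subsection{Tangent fields}

A \emph{configuration} is a locally finite set $\omega$ of points $z=(t_z,y_z)\in\mathbb R^2$. We call $t_z$ the time and $y_z$ the height. Points $z,w$ are \emph{neighbors} if $|t_z-t_w|<1$. Fix the times of a finite configuration. The hyperplanes $y_z=y_w$, for neighbors $z,w$, cut the space of heights into convex \emph{cells}.

\begin{definition}
A \emph{field} $\xi=(\xi_z)_{z\in\omega}$ is, for almost every choice of times, of class $H^1$ in the heights on bounded parts of each cell. It may jump between cells. It is \emph{tangent} if $\xi_z=\xi_w$ on every facet $y_z=y_w$. When the heights are confined to $[0,H]$, it is \emph{admissible} if it is tangent and $\xi_z=0$ on every facet $y_z=0$ or $y_z=H$.
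\end{definition}

Write $\partial_w=\partial/\partial y_w$, $D\xi_z=(\partial_w\xi_z)_w$, $\dv\xi=\sum_z\partial_z\xi_z$ and
\[
\En(\xi)=\E\sum_z|D\xi_z|^2.
\]
Suppose that, given the times, the heights are independent and uniform on $[0,H]$. Let $\F$ be generated by the times and the cell. If $\xi$ is admissible and $g$ is Lipschitz on each cell, the divergence theorem gives
\begin{equation}\label{E:ibp}
\E[g\dv\xi\mid\F]=-\E[\xi\cdot\nabla g\mid\F].
\end{equation}
Put $\V_g(\xi)=-2\,\E[\xi\cdot\nabla g]-\En(\xi)$. The following lemma is proved in Appendix A.

\begin{lemma}\label{L:var}
Every admissible field satisfies $\E(\dv\xi)^2\le\En(\xi)$, and
\[
\E\Var(g\mid\F)=\sup\{\V_g(\xi):\xi\text{ admissible}\}.
\]
If $|\partial_zg|\le c$ for all $z$, the supremum may be restricted to fields that are Lipschitz on each cell and satisfy $|\xi_z|\le\frac c2y_z(H-y_z)$.
\end{lemma}

\subsection{The constant $\kappa$}

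Now let $\omega$ be a Poisson process of unit intensity in the plane. Let $\E^0$ be expectation under its Palm law, obtained by adding a point at the origin. For a function $r$ of the Palm configuration, write $r_z=r(\omega-z)$. The Mecke formula reads $\E\sum_z\phi(z)r_z=\E^0r\int\phi$. A field is \emph{local} if $\xi_z$ depends only on the points within a fixed distance of $z$.

\begin{definition}\label{D:clock}
A \emph{clock} is a local tangent field of the form $\tau_z(\omega)=t_z+\tau_0(\omega-z)$, where $\tau_0$ is bounded and $\|D\tau\|^2:=\E^0|D\tau_0|^2<\infty$. We set
\[
\kappa=\inf\{\|D\tau\|^2:\tau\text{ is a clock}\}.
\]
\end{definition}

A clock is thus a perturbation of time that gives the same reading at two neighbors whenever they collide.

\begin{lemma}\label{L:sigma}
There is a clock $\sigma$ with $|\sigma_z-t_z|\le2$. It is invariant under the reflection $y\mapsto-y$, and on finite configurations it is $H^1_{\rm loc}$ on the whole space of heights.
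\end{lemma}

\begin{proof}
The cost of a chain of successive neighbors is the sum of its absolute height increments. Let $L_z(s)$ be the least cost of a chain from $z$ to a point of time at most $s$. Let $R_z(s)$ be the least cost of reaching a time at least $s+2$. Truncate both at $1$. The ratio $\eta_z=L_z/(L_z+R_z)$ equals $1$ for $s\le t_z-2$ and $0$ for $s\ge t_z$. Define
\[
\sigma_z=s_0+\int_{s_0}^\infty\eta_z(s)\,ds\qquad(s_0\le t_z-2),
\]
which does not depend on $s_0$. Neighbors of equal height have the same $L$ and $R$, so $\sigma$ is tangent. Detours in time can be cut out of a chain without raising its cost. Hence $\sigma_z$ depends only on the $N$ points in $z+[-3,3]\times[-1,1]$.

Let $m=\inf_{t_z-2<s<t_z}(L_z+R_z)$. Since $|\partial_wL_z|,|\partial_wR_z|\le2$, we have $|D\sigma_z|^2\le16N/m^2$. A chain spanning two units of time has at least four points. So $m<\epsilon<1$ forces three other points of the rectangle to have heights within $\epsilon$ of $y_z$, an event of probability $O(\epsilon^3)$. H\"older's inequality gives $\|D\sigma\|<\infty$. For fixed times, $\sigma$ is bounded and locally Lipschitz off a set of codimension three, and the same estimate makes its gradient locally square integrable.
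\end{proof}

Consider the Hilbert space of arrays $\Gamma=(\Gamma_w(\omega))_{w\in\omega}$ with inner product $\langle\Gamma,\Gamma'\rangle=\E^0\,\Gamma\cdot\Gamma'$, where $\Gamma\cdot\Gamma'=\sum_w\Gamma_w\Gamma'_w$. Let $e$ be the array $1_{\{w=0\}}$. From here on, $\Gamma_z$ denotes the whole array seen from the point $z$. The gradients of clocks form an affine subspace. Let $G$ be the element of least norm in its closure. Then
\begin{equation}\label{E:G}
\|G\|^2=\langle G,D\tau\rangle=\kappa\ \text{ for every clock }\tau,\qquad \langle G,e\rangle=\langle D\sigma,e\rangle=0.
\end{equation}
The last two identities hold because vertical reflection of clocks induces an isometry that preserves the affine subspace, fixes $G$ and $D\sigma$, and sends $e$ to $-e$. Averaging a clock with its reflection also shows that $\kappa$ is approached by \emph{symmetric} clocks. These satisfy $\langle D\tau,e\rangle=0$.

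\begin{lemma}\label{L:orth}
Let $\zeta$ be a bounded local tangent field that vanishes for $z$ outside a bounded set, with $\En(\zeta)<\infty$. Then $\E\sum_z\Gamma_z\cdot D\zeta_z=0$ for $\Gamma=G$ and for $\Gamma=e$.
\end{lemma}

\begin{proof}
For $\Gamma=e$, apply \eqref{E:ibp} with $g=1$ in a large box. For $\Gamma=G$, put $\gamma_z(\omega)=\int_{\mathbb R^2}\zeta_{z+x}(\omega+x)\,dx$. Then $\sigma+\gamma$ is a clock. By the Mecke formula the expectation equals $\langle G,D\gamma\rangle$, which vanishes by \eqref{E:G}.
\end{proof}

\begin{proposition}\label{P:pos}
$\kappa>0$.
\end{proposition}

\begin{proof}
Let $C_m$ be the set of points with times in $[m/2,(m+1)/2)$. Points in consecutive columns are neighbors. A walk moves from a height in column $m$ to the next point above or below that height in $C_{m+1}$, according to a fair coin. Let $Z$ be its displacement after $L$ steps from column $0$. Let $\Delta(y)$ be the mean of $Z$ over the coins when the initial height is $y$. We first show that $\rho(d)=\E\Delta(0)\Delta(d)$ satisfies
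\begin{equation}\label{E:rho}
\rho(0)+\int_{\mathbb R}\rho(d)_+\,dd\le CL.
\end{equation}

For this purpose rescale the heights so that each column has unit intensity. Steps are then centered with variance $2$. Run two walks in the same columns, with independent coins, from heights $0$ and $d\ge0$. Let $A,B$ and $A',B'$ be their distances to the next points above and below. Then $\Cov(A,A')=\Cov(B,B')=e^{-d}$ and $\Cov(B,A')=0$. Also $\Cov(A,B')\ge0$, because $P(A>a,B'>b)\ge e^{-a-b}$. So the mean product of the two steps is at most $\frac12e^{-d}$.

The difference $d_m$ of the heights is a martingale. With probability $\frac14e^{-d}$ the walks fall in the same gap and exchange order, and then $|d_1|$ has mean $d+2$. Hence $\E|d_1|-d=2\E(d_1)_-\ge e^{-d}$. Summing over steps gives
\[
\rho(d)\le\tfrac12\sum_{m<L}\E e^{-|d_m|}\le\tfrac12(\E|d_L|-d)=\E(d_L)_-\le2\,\E(|Z|-d/2)_+ .
\]
Since $\rho(0)\le\E Z^2=2L$, this proves \eqref{E:rho}.

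Fix $a\in C_c^\infty(0,1)$ with $0\le a\le1$ and $a=1$ near $\frac12$. For a clock $\tau$, put
\[
g=\sum_{z\in C_0}a(y_z/H)\Delta(y_z),\qquad \xi_z=a(\tau_z/L)\,a(y_z/H).
\]
By \eqref{E:rho}, $\E g^2\le CHL$. Take $L$ large, depending on $\tau$. Then $\xi_z=0$ on $C_0$, $\xi_z=a(y_z/H)$ on $C_L$, and $\En(\xi)\le C(\|D\tau\|^2H/L+L/H)$. The transition probabilities of the walk are constant on cells, so as $H\to\infty$,
\[
\E[\xi\cdot\nabla g]=\tfrac12\int a(y/H)\,\E a\bigl((y+Z)/H\bigr)\,dy\sim\tfrac H2\int a^2.
\]
Apply \eqref{E:ibp} and Lemma~\ref{L:var} conditionally on the points outside a large box. This gives $(\E[\xi\cdot\nabla g])^2\le\E g^2\,\En(\xi)$. Dividing by $H^2$ and letting $H\to\infty$ bounds $\|D\tau\|$ below by a constant that does not depend on $\tau$.
\end{proof}

\subsection{The conditional variance in a large box}

Expanding in the functions $c_j(t)\sin\pi lu$ shows that, for $0<\lambda<\infty$,
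\begin{equation}\label{E:V}
V_\lambda(h)=\max_\chi\int_{[0,1]^2}\bigl(2h\chi_u-\chi_u^2-\kappa\lambda^2\chi_t^2\bigr).
\end{equation}
The maximum is over $\chi\in H^1$ vanishing at $u=0$ and $u=1$. The maximizer satisfies $\int h\chi_u=V_\lambda(h)$.

Let $Q=[0,T]\times[0,H]$, where $T,H\to\infty$ and $H/T\to\lambda\in(0,\infty)$. Write $\hat z=(t_z/T,y_z/H)$. In this subsection $\F$ and admissibility refer to $\omega\cap Q$. The next lemma, proved in Appendix B, says that a field of moderate energy is asymptotically uncorrelated with the local configuration.

\begin{lemma}\label{L:avg}
Let $\xi=\xi^Q$ be admissible and Lipschitz on each cell, with $|\xi_z|\le CH$ and $\En(\xi)\le C|Q|$. If $\phi\in C_c^\infty((0,1)^2)$, and $r$ is bounded and depends only on the points within a fixed distance of the origin, then
\[
\E\sum_z\phi(\hat z)\,\frac{\xi_z}H\,(r_z-\E^0r)=o(|Q|).
\]
\end{lemma}

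\begin{proposition}\label{P:box}
Let $h\in L^2_0$ be smooth on $[0,1]^2$ and let $g=\sum_{z\in\omega\cap Q}h(\hat z)$. Then $\limsup|Q|^{-1}\E\Var(g\mid\F)\le V_\lambda(h)$.
\end{proposition}

\begin{proof}
\emph{(i) A nearly optimal field.}
By Lemma~\ref{L:var}, choose an admissible $\xi$ with $\V_g(\xi)\ge\E\Var(g\mid\F)-1$ and $|\xi_z|\le Cy_z(H-y_z)/H$. For each number of points there are finitely many possible cells. We may select $\xi$ measurably from a countable dense family of Lipschitz fields on these cells, and set it to zero on a rare event so that only finitely many are used. Thus, for each $Q$, its Lipschitz constants are bounded. Since $|\xi_z\partial_zg|\le C$, we have $\En(\xi)\le C|Q|$.

Define $\chi_Q(\hat x)=H^{-1}\E\,\xi_x(\omega\cup\{x\})$. Then $|\chi_Q|\le Cu(1-u)$. Pass to a subsequence realizing the upper limit, along which $\chi_Q\to\chi$ weakly in $L^2$. Then $|Q|^{-1}\E[\xi\cdot\nabla g]\to\int\chi h_u$. It suffices to prove
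\begin{equation}\label{E:liminf}
\liminf|Q|^{-1}\En(\xi)\ge\int\bigl(\chi_u^2+\kappa\lambda^2\chi_t^2\bigr).
\end{equation}
Indeed, $\chi$ then lies in $H^1$ and vanishes at $u=0,1$, and \eqref{E:V} applies.

\emph{(ii) Localization.}
The field $\xi$ jumps when a point crosses the top or bottom of $Q$. We remove these jumps by the averaging device of \cite[Section 2.3]{GGM}. Fix a small $\delta>0$, and put $b=\delta H$ and $Q_s=[0,T]\times[s,H-s]$. For $z\in Q_{2b}$ define
\[
\xi_z^s=\E[\xi_z\mid\omega\cap Q_s],\qquad\tilde\xi_z=\frac1b\int_0^b\xi^s_z\,ds.
\]
The points integrated out lie above or below all of $Q_s$. Hence $\xi^s$ is tangent and Lipschitz on the cells of $\omega\cap Q_s$, and its derivatives are the conditional expectations of those of $\xi$. Consequently $\tilde\xi$ is tangent, and is Lipschitz also when a point enters or leaves $Q$ vertically.

Leibniz's rule gives $D\tilde\xi_z=A_z+B_z$. Here $A_z=b^{-1}\int_0^bD\xi^s_z\,ds$. The $w$-entry of $B_z$ is $\pm b^{-1}$ times the jump of $s\mapsto\xi_z^s$ at $s=\min(y_w,H-y_w)$, if $w\in Q$ and this value is less than $b$. Otherwise it is zero. As $s$ decreases, $\xi_z^s$ is a bounded martingale, so its squared jumps have expected sum at most $\E\xi_z^2$. This and Jensen's inequality give
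\begin{equation}\label{E:AB}
\E\sum_z|A_z|^2\le\En(\xi),\qquad\E\sum_z|B_z|^2\le C\delta^{-2}|Q|.
\end{equation}
Moreover, $B_z$ is supported on points at distance at least $b$ from $z$.

\emph{(iii) Testing.}
Let $\psi$ be smooth and supported in $[3\delta,1-3\delta]^2$, and let $\tilde z=(\sigma_z/T,y_z/H)$. Lemma~\ref{L:orth} applies to $\zeta_z=\psi(\tilde z)\tilde\xi_z$. For $\Gamma\in\{G,e\}$ it gives
\[
\E\sum_z\psi(\tilde z)\,\Gamma_z\cdot(A_z+B_z)
=-\E\sum_z\frac{\tilde\xi_z}H\Bigl(\frac HT\psi_t(\tilde z)\,\Gamma_z\cdot D\sigma_z+\psi_u(\tilde z)\,\Gamma_z\cdot e_z\Bigr).
\]
The term containing $B$ is $o(|Q|)$, by \eqref{E:AB} and because the part of $\Gamma$ beyond distance $b$ tends to zero in norm.

On the right, $\tilde\xi_z/H$ is bounded. We may therefore replace $\tilde z$ by $\hat z$, and approximate $\Gamma\cdot D\sigma$ and $\Gamma\cdot e$ in Palm $L^1$ by bounded local functions $r$. For large $Q$, such an $r_z$ is determined by $\omega\cap Q_b$, so the tower property replaces $\tilde\xi$ by $\xi$. Lemma~\ref{L:avg} and \eqref{E:G} now give
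\begin{align*}
|Q|^{-1}\E\sum_z\psi(\tilde z)\,G_z\cdot A_z&\to-\kappa\lambda\int\chi\psi_t,\\
|Q|^{-1}\E\sum_z\psi(\tilde z)\,e_z\cdot A_z&\to-\int\chi\psi_u.
\end{align*}
Take two such functions and put $\Psi_z=\psi^1(\tilde z)G_z+\psi^2(\tilde z)e_z$. From $|A_z|^2\ge2\Psi_z\cdot A_z-|\Psi_z|^2$, together with \eqref{E:G} and \eqref{E:AB}, we obtain
\[
\liminf\frac{\En(\xi)}{|Q|}\ge-\int\bigl(2\kappa\lambda\chi\psi^1_t+\kappa(\psi^1)^2+2\chi\psi^2_u+(\psi^2)^2\bigr).
\]
The supremum over $\delta$, $\psi^1$ and $\psi^2$ is the right side of \eqref{E:liminf}.
\end{proof}

\section{Applications: Power and Design of Window Rank Tests}

To use clocks on the actual sample, take independent uniform variables $\vartheta_i$ on $(0,1)$ and form the points
\begin{equation}\label{E:embed}
z_i=\bigl((i-\vartheta_i)/k,\ kU_i\bigr)\in[0,T]\times[0,k],\qquad T=n/k.
\end{equation}
Indices less than $k$ apart give neighbors, so $\G_{n,k}\subset\F$. We write $\tau_i$ for $\tau_{z_i}$.

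For any independent points of total intensity at most $1$, all correlation functions are at most $1$. Given one point, the law of the others in a region $B$ therefore has density at most $e^{|B|}$ with respect to the Poisson law. For \eqref{E:embed}, Poisson approximation shows that the configuration in a fixed ball around $z_i$ converges in total variation to the Palm law as $k\to\infty$, uniformly over balls inside the box. Hence, if $k,T\to\infty$, then for every local Palm-integrable $r$ and continuous $\phi$,
\begin{equation}\label{E:loc}
\frac1n\E\sum_i\phi(\tau_i/T,U_i)\,r_{z_i}\to\E^0r\int_{[0,1]^2}\phi .
\end{equation}

\subsection{Local asymptotics}

\begin{proof}[Proof of Theorem~\ref{T:LAN}]
Write $S_n$, $M_n$, $V$ for $S_n(h)$, $M_n(h)$, $V_\lambda(h)$, and put $R_n=S_n-M_n$. We first prove
\begin{equation}\label{E:goal}
\E R_n^2\to V,\qquad\Psi_n(\theta):=\E[e^{\ii\theta R_n}\mid\G_{n,k}]\to e^{-V\theta^2/2}\ \text{ in probability.}
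\end{equation}
By $L^2$ continuity we may assume that $h$ has finitely many nonzero coefficients. Suppose to begin with that $0<\lambda<\infty$.

\emph{(i) Upper bound on the variance.}
Let $s_1<s_2<\cdots$ be a unit Poisson process independent of an infinite sequence $(U_i)$. Put $\epsilon=n^{-1/8}$, $n'=(1-\epsilon)n$ and $k'=(1-\epsilon)k$. The points $(s_i/k',k'U_i)$ with $s_i\le n'$ form a unit Poisson process in a box of area $n'$ with $H/T\to\lambda$. With probability at least $1-(n+1)e^{-\epsilon^2k/2}\to1$, there are at most $n$ such points and any two neighbors have indices less than $k$ apart. This event depends only on $(s_i)$. On it, the Poisson cell is determined by $(s_i)$ and $\G_{n,k}$. Since $\max_{i\le n}|s_i-i|/n\to0$ and $h$ is centered in $u$,
\[
\Bigl\|S_n-n^{-1/2}\sum_{s_i\le n'}h(s_i/n',U_i)\Bigr\|\to0.
\]
Conditional expectation minimizes mean square error, so Proposition~\ref{P:box} gives $\limsup\E R_n^2\le V$.

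\emph{(ii) Lower bound on the variance.}
Let $\chi$ be the maximizer in \eqref{E:V}, a trigonometric polynomial, and let $\tau$ be a symmetric clock. On \eqref{E:embed}, the field $\xi_i=n^{-1/2}k\,\chi(\tau_i/T,U_i)$ is admissible. We have $\sqrt n\,D\xi_i=\chi_u\,e_{z_i}+(k^2/n)\chi_t\,D\tau_i$. By \eqref{E:loc} and the law of large numbers,
\[
\En(\xi)\to\int\bigl(\chi_u^2+\lambda^2\|D\tau\|^2\chi_t^2\bigr),\qquad
-\xi\cdot\nabla S_n\to\int h\chi_u=V\ \text{ in }L^1.
\]
Thus $\V_{S_n}(\xi)\to V-\eta$, where $\eta=\lambda^2(\|D\tau\|^2-\kappa)\int\chi_t^2$ can be made arbitrarily small. Since $M_n$ is constant on cells, \eqref{E:ibp} and Lemma~\ref{L:var} yield
\[
\|R_n-\dv\xi\|^2\le\E R_n^2-\V_{S_n}(\xi).
\]
Together with (i), this proves $\E R_n^2\to V$ and $\limsup\|R_n-\dv\xi\|^2\le\eta$.

\emph{(iii) Conditional normality.}
Apply \eqref{E:ibp} to $g=e^{\ii\theta R_n}$. This gives
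\[
\E[e^{\ii\theta R_n}\dv\xi\mid\G_{n,k}]=-\ii\theta\,\E[e^{\ii\theta R_n}\,\xi\cdot\nabla S_n\mid\G_{n,k}].
\]
Using (ii) and letting $\eta\to0$, we get $\Psi_n'(\theta)+V\theta\Psi_n(\theta)\to0$ in $L^1$, locally uniformly in $\theta$. Integrating this differential equation proves \eqref{E:goal}.

\emph{(iv) The extreme cases.}
If $\lambda=0$, enlarge the window so that its limit $\lambda'$ is small and positive. As $I_{\lambda'}(h)\to0$ when $\lambda'\to0$, both claims follow by conditioning again. If $\lambda=\infty$, write $h=h^0+h^1$ with $h^0=\int h\,dt$. The symmetric statistic $S_n(h^0)$ is independent of the ranks. Shrinking the window gives $\limsup\|S_n(h^1)-M_n(h^1)\|^2\le V_{\lambda'}(h^1)$ for each finite $\lambda'$, and this tends to zero as $\lambda'\to\infty$. So \eqref{E:goal} holds in all cases.

\emph{(v) The likelihood ratio.}
It follows from \eqref{E:goal} that $\E M_n^2\to I_\lambda(h)$. It also follows that $\E e^{\ii\theta S_n}=e^{-V\theta^2/2}\,\E e^{\ii\theta M_n}+o(1)$, so $M_n\Rightarrow N(0,I_\lambda(h))$. The full likelihood ratios $\Lambda_n$ converge in law to a variable of mean one. They are therefore uniformly integrable, and the singular parts are negligible. For fixed $c$, \eqref{E:goal} gives
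\[
\E[\Lambda_n\wedge c\mid\G_{n,k}]=\int\bigl(e^{M_n+x-\|h\|^2/2}\wedge c\bigr)\,N(0,V)(dx)+o_P(1).
\]
Letting $c\to\infty$ yields $\E[\Lambda_n\mid\G_{n,k}]=e^{M_n-I_\lambda(h)/2}+o_P(1)$.
\end{proof}

\subsection{Information and detection for linear trend}

\begin{proof}[Proof of Theorem~\ref{T:trend}]
\emph{(i) Lower bounds on $J_{n,k}$.}
Discarding comparisons between disjoint blocks of length $L$ gives $J_{n,k}\ge\lfloor n/L\rfloor J_{L,k'}$ whenever $k'\le\min(k,L)$. By Theorem~\ref{T:LAN} and the fact that $J_{2,2}=4(\int f^2)^2>0$, we have $J_{L,\lceil\sqrt L\rceil}\ge cL^3$ for all $L\ge2$. Taking $L=\min(n,k^2)$ proves the lower bound in (a).

In the setting of (b), take $L=\lfloor k^2/\lambda\rfloor$ instead. This gives $\liminf J_{n,k}/(nk^4)\ge I_\lambda(h_f)/\lambda^2$. The squared cosine coefficients of $t-\frac12$ are $8/(\pi j)^4$ for odd $j$, and zero otherwise. Writing $\varphi=\sum\varphi_lc_l$, we find as $\lambda\downarrow0$ that
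\[
\frac{I_\lambda(h_f)}{\lambda^2}\uparrow\kappa\sum_{j\ \rm odd}\frac8{(\pi j)^2}\sum_l\frac{\varphi_l^2}{(\pi l)^2}=\kappa\|q\|^2 .
\]

\emph{(ii) Upper bounds on $J_{n,k}$.}
Clearly $J_{n,k}\le n^3\|\varphi\|^2$. For arbitrary $q\in H^1_0(0,1)$, put $a_i=i/k$, $S=\sum a_iq'(U_i)$ and $j(q)=\|\E[S\mid\G_{n,k}]\|^2$. Then $J_{n,k}=k^2j(f\circ F^{-1})$.

Suppose first that $q\in C_c^\infty$, and use the admissible field $\xi_i=k\tau_iq(U_i)$ on \eqref{E:embed}. With $q$ and its derivatives evaluated at $U_i$,
\begin{gather*}
\E S^2=-\E\sum a_i^2qq'',\qquad\xi\cdot\nabla S=\sum a_i\tau_iqq'',\\
\En(\xi)=\E\sum\bigl(\tau_i^2q'^2+2k\tau_i\,\partial_i\tau_i\,qq'+k^2q^2|D\tau_i|^2\bigr).
\end{gather*}
The admissible field $k\tau_i^2qq'$ has mean divergence zero. So the first two terms of $\En(\xi)$ together equal $-\E\sum\tau_i^2qq''$. Lemma~\ref{L:var} now gives
\begin{equation}\label{E:jq}
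j(q)\le\E S^2-\V_S(\xi)=\E\sum_i\bigl(k^2q^2|D\tau_i|^2-(\tau_i-a_i)^2qq''\bigr).
\end{equation}
Take $\tau=\sigma$, which has no jumps between cells, and integrate the last term by parts in $U_i$. Since $|\sigma_i-a_i|\le3$ and $\E[|D\sigma_i|^2\mid U_i]\le C$, we obtain
\begin{equation}\label{E:apriori}
j(q)\le Cnk^2\|q'\|^2.
\end{equation}
This extends to $H^1_0$ by density and proves (a).

In the setting of (b), \eqref{E:jq} and \eqref{E:loc} give $\limsup j(q)/(nk^2)\le\|D\tau\|^2\|q\|^2$ for smooth $q$. Take the infimum over $\tau$. As $\sqrt j$ is a seminorm, \eqref{E:apriori} extends the bound to all $q\in H^1_0$. This proves (b).

\emph{(iii) Undetectable slopes.}
A common shift does not affect ranks, so we may take $X_i=\varepsilon_i+\beta i$. Let $\psi_i=-(f'/f)(\varepsilon_i)$. For a vector field $\zeta$ on $\mathbb R^n$, put $\delta(\zeta)=\sum_i(\psi_i\zeta_i-\partial\zeta_i/\partial x_i)$. Compute $\sigma_i$ from the points $((i-\vartheta_i)/k,\ k\|f\|_\infty X_i)$, whose intensity is at most $1$ for every $\beta$. For $A\in\G_{n,k}$, tangency and the divergence theorem give $\E_\beta[1_A\delta(\sigma)]=0$. Thus
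\[
\partial_\beta P_{n,\beta}(A)=\E_\beta\Bigl[1_A\sum i\psi_i\Bigr]=\E_\beta[1_A\delta(\zeta)],\qquad\zeta_i=i-k\sigma_i.
\]
Integrating the off-diagonal terms by parts twice gives
\[
\E_\beta\delta(\zeta)^2=\sum_i\E_\beta\Bigl(\psi_i\zeta_i-\frac{\partial\zeta_i}{\partial x_i}\Bigr)^2+\sum_{i\ne j}\E_\beta\frac{\partial\zeta_i}{\partial x_j}\frac{\partial\zeta_j}{\partial x_i}.
\]
This holds for smooth compactly supported $\zeta$, and then for our bounded $H^1_{\rm loc}$ field by mollification and cutoff. We have $|\zeta_i|\le3k$ and $\E_\beta|\nabla\zeta_i|^2\le Ck^4$, so $\E_\beta\delta(\zeta)^2\le Cnk^4$ for every $\beta$. Hence
\[
|P_{n,\beta}(A)-P_{n,0}(A)|\le C|\beta|\min(\sqrt n\,k^2,n^{3/2}),
\]
where the second bound comes from the information of the full sample. This proves the first half of (c).

\emph{(iv) Detectable slopes.}
Suppose that $\beta=\beta_n\to0$ and $\beta^2n\min(n,k^2)^2\to\infty$. Choose $2\le L\le\min(n,k^2)$ with $\beta^2L^3\to0$ and $\beta^2nL^2\to\infty$. It suffices to truncate $\lfloor\epsilon_n|\beta|^{-2/3}\rfloor$ to this range, with $\epsilon_n\to0$ slowly. Let $p_\beta$ be the density of a block of length $L$, and $\dot\ell$ its score at zero. By Plancherel's theorem,
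\[
\bigl\|\sqrt{p_\beta}-(1+\tfrac\beta2\dot\ell)\sqrt{p_0}\bigr\|^2=\E|e^{\ii\beta Z}-1-\ii\beta Z|^2,\qquad Z=\sum_{j\le L}jZ_j .
\]
Here the $Z_j$ are i.i.d., symmetric and square integrable, with density the squared modulus of the Fourier transform of $\sqrt f$. The variables $Z^2/L^3$ are uniformly integrable, so the right side is $o(\beta^2L^3)$. Consequently $\|p_\beta-p_0-\beta\dot\ell p_0\|_{L^1}=o(|\beta|L^{3/2})$.

Let $g=\sgn\E[\dot\ell\mid\G_{L,\lceil\sqrt L\rceil}]$. Then $\E[g\dot\ell]\ge cL^{3/2}$, by Theorem~\ref{T:LAN} for large $L$ and by (i) for bounded $L$. So $|\E_\beta g-\E_0g|\ge c'|\beta|L^{3/2}$. The values of $g$ on $\lfloor n/L\rfloor$ disjoint blocks are i.i.d.\ under each hypothesis. Since $(n/L)\beta^2L^3\to\infty$, Chebyshev's inequality shows that their sum gives a consistent test.
\end{proof}

\subsection{The efficacy of sliding sums}

\begin{proof}[Proof of Theorem~\ref{T:sum}]
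Put $p(u)=q(u)/(u(1-u))$. Define an antisymmetric kernel by
\[
A(u,v)=u\,p(u)+(1-v)\,p(v)-\int_u^vp\qquad(u<v).
\]
Hardy's inequality gives $\|A\|\le C\|q'\|$. Direct integration gives
\[
\int_0^vA(u,v)\,du=\int_v^1A(v,u)\,du=q(v).
\]
Hence $B(u,v)=\int_0^uA(s,v)\,ds$ satisfies $B(0,v)=B(1,v)=0$ and $B(v,v)=q(v)$. In particular, both marginal integrals of $A$ vanish.

Fix a window $I$ and suppose first that $q\in C_c^\infty$. The field $\xi_i=\sum_{j\in I}jB(U_i,U_j)$, $i\in I$, is admissible on each simplex determined by the ranks in $I$. Its divergence is
\[
\sum_{i<j,\ i,j\in I}(j-i)A(U_i,U_j)-\sum_{i\in I}i\,\varphi(U_i),
\]
and this is orthogonal to every function $w$ of those ranks. By density the same holds for all $q\in H_0^1$. Any term $A(U_i,U_j)$ or $\varphi(U_i)$ with an index outside $I$ is also orthogonal to $w$. Summing over windows, we get
\[
\partial_\beta\E_\beta W|_{\beta=0}=\Cov\Bigl(W,\sum_{0<j-i<k}(j-i)A(U_i,U_j)\Bigr).
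\]
The terms in the last sum are mutually orthogonal. By the Cauchy--Schwarz inequality the efficacy is at most $n\|A\|^2\sum_{\Delta<k}\Delta^2$.

For logistic errors, $q=u(1-u)$. Then $A(u,v)=\sgn(v-u)-2(v-u)$ and $\|A\|^2=\frac13$. This kernel is exactly the incremental component of $K$ found in \cite{A1}, up to the factor $\alpha_{k-1}$. By \cite[Section 4]{A1}, for fixed $k$ the sum based on $K$ has, per observation, mean derivative $2\int f^2\sum(k-\Delta)\alpha_\Delta\Delta$ and asymptotic variance $\frac13\sum(k-\Delta)^2\alpha_\Delta^2$. With $\int f^2=\frac16$ and $\alpha_\Delta=\Delta/(k-\Delta)$, the efficacy is $(1+o(1))\frac n3\sum\Delta^2$.
\end{proof}

\subsection{Scale selection and an efficient test}

For linear trend the sum over $j$ in \eqref{E:I} can be evaluated, using $\sum_{j\ \rm odd}(j^2+r^2)^{-1}=\pi\tanh(\pi r/2)/(4r)$. When $k^2/n\to\lambda\in(0,\infty)$, the fraction of the full information retained by the windows satisfies
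\[
\frac{J_{n,k}}{J_{n,n}}\to\sum_{l\ge1}\frac{\varphi_l^2}{\|\varphi\|^2}\cdot\frac{3(x_l-\tanh x_l)}{x_l^3},\qquad x_l=\frac{\pi l}{2\lambda\sqrt\kappa}.
\]
For $1\ll k\ll\sqrt n$, doubling the window multiplies the information by $16+o(1)$. For $k\gg\sqrt n$ it changes nothing to first order. The decay of the incremental share of a particular statistic is therefore not a reason to stop enlarging the window before $\sqrt n$.

Full efficiency is also attainable in practice. Draw a uniformly random ranking of the $n$ observations that is consistent with all window ranks. This can be done exactly in expected polynomial time \cite{Huber}. Then apply a classical linear rank test for trend, with square-integrable centered score function $\phi$, to that ranking.

The ranking is that of a sample $U^*$ drawn from the conditional law of $U$ given $\G_{n,k}$. Under the null $U^*$ is again i.i.d.\ uniform, so the test keeps its exact level for every $n$ and $k$. For $h=(t-\frac12)\phi(u)$, \eqref{E:goal} shows that the values of $S_n(h)$ at $U$ and at $U^*$ have mean squared difference tending to $2V_\lambda(h)$. This is zero when $k/\sqrt n\to\infty$. By H\'ajek's approximation of linear rank statistics \cite{HS} and contiguity, the test then has the same limiting local power as if all ranks had been observed.

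\section{Concluding Remarks}

The window ranks retain all rank information about trend precisely beyond the scale $\sqrt n$. Sliding sums cannot use this information at that scale. Their efficacy is limited by a statistic built from pairs, whereas the proof of Proposition~\ref{P:pos} tracks levels through long chains of windows.

Three questions remain. We have characterized $\kappa$ and shown that it is positive and finite, but we have not computed it. For $k\ll\sqrt n$ we have the exact information and the order of the detection boundary, but not the limiting power on that boundary. Finally, our arguments use independent errors, and it would be of interest to know whether the threshold persists under weak dependence.

\appendix
\section{Proof of Lemma~\ref{L:var}}

It suffices to work on one cell $\Omega$, a bounded convex polytope. Admissibility means that the normal component of $\xi$ vanishes on $\partial\Omega$.

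Smooth admissible fields are dense in $H^1$ among admissible fields. Indeed, truncating all coordinates at a common level preserves admissibility, so we may assume that $\xi$ is bounded. Faces of codimension at least two have zero $H^1$ capacity, so a logarithmic cutoff makes $\xi$ vanish near them. A partition of unity then reduces the problem to a half-space. There we reflect the normal component oddly and the other components evenly, and mollify.

For a smooth admissible field,
\[
(\dv\xi)^2-\sum_{z,w}\partial_w\xi_z\,\partial_z\xi_w=\dv\bigl(\xi\dv\xi-(\xi\cdot\nabla)\xi\bigr).
\]
The field on the right has zero normal component, because the facets are flat. By density, every admissible field satisfies
\begin{equation}\label{E:bochner}
\int_\Omega(\dv\xi)^2=\int_\Omega\sum_{z,w}\partial_w\xi_z\,\partial_z\xi_w\le\int_\Omega\sum_z|D\xi_z|^2.
\end{equation}
This is the first assertion. With \eqref{E:ibp} it also gives $\V_g(\xi)\le\E\Var(g\mid\F)$.

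Conversely, let $\bar g$ be the mean of $g$ on $\Omega$, and solve $\Delta v=g-\bar g$ with zero Neumann data. On a bounded convex domain, the weak Neumann solution with right side in $L^2$ belongs to $H^2$ \cite[Theorem 3.2.1.3]{Grisvard}. So $\xi=\nabla v$ is admissible. Its derivative is symmetric, so equality holds in \eqref{E:bochner} and $\xi$ attains the supremum.

Finally, let $\xi$ be Lipschitz and admissible, and put $b(y)=\frac c2y(H-y)$. Write $\xi=\xi'+v$ with $v_z=(\xi_z-b(y_z))_+$. Both parts are admissible, and $D\xi'_z\cdot Dv_z=b'(y_z)\partial_zv_z$. Applying \eqref{E:ibp} to the field $b'(y_z)v_z$ gives $\E\sum b'(y_z)\partial_zv_z=c\,\E\sum v_z$. Therefore
\[
\V_g(\xi)-\V_g(\xi')=-2\,\E\sum_zv_z(\partial_zg+c)-\En(v)\le0.
\]
Truncation from below at $-b$ is treated in the same way.\qed

\section{Proof of Lemma~\ref{L:avg}}

Let $\mu$ be the Campbell measure of pairs $(\omega,z)$ with a marked point $z\in\omega$, so that $\int\!F\,d\mu=\E\sum_zF(\omega,z)$. We use the following event-chain flow $\Theta_s$. The marked point rises at unit speed. When it reaches the height of a neighbor it stops, and the neighbor continues with the mark. Collisions occur at rate $2$, so the flow is defined almost everywhere. It is inverted by moving downward. For fixed times it is piecewise a permutation of the heights followed by a translation. Hence it preserves $\mu$.

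As long as the mark stays in $Q$, the configuration $\omega\cap Q$ remains in the closure of one cell. By tangency, the value of $\xi$ at the mark is continuous at collisions. Between them its derivative is $\partial_z\xi_z$. The $\mu$-integral of its absolute change over such trajectories of duration $s$ is therefore at most
\[
s\,\E\sum_z|\partial_z\xi_z|\le s\,|Q|^{1/2}\En(\xi)^{1/2}\le Cs|Q|.
\]
Put $F(\omega,z)=\phi(\hat z)\xi_z/H$. For fixed $s$ the displacement of the mark has exponential tails, and $\phi$ has compact support. Thus $\int|F\circ\Theta_s-F|\,d\mu=o(|Q|)$. By invariance of $\mu$,
\begin{equation}\label{E:shift}
\int F\,r\,d\mu=\int F\,(r\circ\Theta_s)\,d\mu+o(|Q|),
\end{equation}
where $r$ is evaluated at the mark. The same argument with $\xi/H$ replaced by $1$ shows that $\E^0[r\circ\Theta_s]=\E^0r$.

Let $R$ be the range of $r$, and start the mark at the origin. For $s>R$, the variable $r\circ\Theta_s$ is a fixed function of the original points with heights in $(s-R,s+R)$, seen from the position of the mark at height $s-R$. That position depends only on lower points. So the variables $r\circ\Theta_{3jR}$, $j\ge1$, are i.i.d.\ under the Palm law. Average \eqref{E:shift} over $s=3R,\dots,3mR$. Since $F$ is bounded and supported on $z\in Q$,
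\[
\limsup|Q|^{-1}\Bigl|\int F\,(r-\E^0r)\,d\mu\Bigr|\le Cm^{-1/2}.
\]
Letting $m\to\infty$ completes the proof.\qed

\end{document}
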